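\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\title{A Short Proof of First- and Second-Order Bounds\\
for Covert Communication Over AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the throughput and
secret-key bounds of Yu, Ying, Wei and Zhang for covert communication over
real additive white Gaussian noise (AWGN) channels. The noise variances, the
Kullback--Leibler (KL) covertness budget and the maximal error probability are
fixed, and the blocklength $n$ grows. The codewords are antipodal signals
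taken from cosets of one random binary linear code. Their log-likelihood ratios
against noise are exactly Gaussian, and one error bound serves all messages and
keys. The proof therefore needs no truncation, Berry--Esseen theorem,
bounded-difference inequality or expurgation. The converse is a direct change
of measure. The same argument removes the original gap between achievability
and converse up to $O(\log n)$, and it does so without a key, for large $n$,
when the adversary's channel is strictly noisier than the receiver's.
\end{abstract}

\section{Introduction}
In covert communication, a transmitter must deliver a message while keeping an
adversary's observations statistically close to noise. Over AWGN channels, $n$
channel uses then carry on the order of $\sqrt n$ bits \cite{Bash}. The leading
constant under a KL constraint was found in \cite{WWZ}, and channel
resolvability was used in \cite{Bloch} to reduce the secret key to order
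$\sqrt n$. For binary-input discrete channels, Tahmasbi and Bloch \cite{TB}
determined the next term under this constraint, which has order $n^{1/4}$.

For AWGN channels, second-order asymptotics with equal noise variances were
studied in \cite{Yuicc}. Yu, Ying, Wei and Zhang \cite{Yu} allow unequal
variances and account for the key. Their main theorem consists of an achievable
throughput, three regimes of sufficient key size, and a converse. Its
achievability part depends on a truncation parameter $\mu\in(1/2,1)$ and reaches
a fraction $\mu$ of the first-order converse. Liu, Wang and Zhou \cite{LWZ}
recently obtained matching second-order bounds for complex multiple-antenna
channels, with no bound on the key length. Both \cite{Yu} and \cite{LWZ} draw
codewords from a truncated Gaussian law, apply the Berry--Esseen theorem, and
expurgate to control the maximal error. Both must then show that the expurgated
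code is still covert.

Binary phase-shift keying (BPSK) is a known alternative to Gaussian signaling
\cite{Bash,BLB}. The construction closest to ours is that of Bouette, Luzzi and
Bloch \cite[Lemma~1]{BLB}. With independent BPSK codewords, they attain the
first-order throughput under an average error criterion, using a key of length
$O(n)$.

In this paper, we prove the whole of \cite[Theorem~1]{Yu} by making the
difficult steps unnecessary. The simplifications are as follows.
\begin{enumerate}
\item \emph{Exact Gaussian statistics:} All codewords have the same energy and
are compared with pure noise. The resulting log-likelihood ratio is normal at
every blocklength. This one fact supplies every tail probability needed for
reliability, resolvability and the converse.
\item \emph{Maximal error from symmetry:} The key selects a coset of a single
linear code. A sign change shows that the error bound is the same for all
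messages and keys, so no codeword is removed. One expectation then selects a
code that is both reliable and covert.
\item \emph{A direct converse:} We add up the probabilities of the decoding
regions under pure noise. No finite-blocklength coding converse is invoked.
\end{enumerate}
The argument also achieves the converse up to $O(\log n)$, with an explicit key
size (Theorem~\ref{thm:match}). In view of \cite{Yuicc,LWZ}, we claim no
priority for the form of this throughput expansion.

The individual tools are known. Random cosets of linear codes are classical
\cite[Sec.~6.2]{Gallager}, secret sign changes appear in \cite{Bash}, and
algebraic ensembles are used for resolvability in \cite{HM}. Threshold decoding
against the noise law follows \cite{Bloch}. Lemma~\ref{lem:bpsk} is the
calculation in \cite[Eq.~(28)]{BLB}, and Lemma~\ref{lem:res} starts with the
standard Jensen step of resolvability proofs \cite{HK}. The converse combines
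the power bound of \cite{WWZ}, the low-energy subcodes of \cite{TB,Yu}, and the
test against noise in \cite{PPV}. Our contribution is to combine these tools
into a short proof, and every lemma used is proved here.
Table~\ref{tab:comp} compares the approaches.

\begin{table}[t]
\centering
\caption{Achievability proofs for AWGN channels under a KL constraint.}
\label{tab:comp}
\begin{tabularx}{\textwidth}{@{}llXXl@{}}
\toprule
Reference & Error & Throughput & Techniques & Key length\\
\midrule
\cite{Yu} & Maximal & Two terms, below the converse &
Truncation, Berry--Esseen, McDiarmid's inequality, expurgation & $O(\sqrt n)$\\
\cite{LWZ} & Maximal & Two matching terms (complex, multiple antennas) &
Truncation, Berry--Esseen, codebook selection, expurgation & Unrestricted\\
\cite[Lemma~1]{BLB} & Average & First-order term &
BPSK, moderate deviations, resolvability bound of \cite{HM} & $O(n)$\\
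This work & Maximal & Two matching terms (real, one antenna) &
BPSK cosets, Jensen's and Markov's inequalities & $O(\sqrt n)$\\
\bottomrule
\end{tabularx}
\end{table}

Section~II sets up the model and states the results. Section~III gives the
achievability and converse bounds, Section~IV compares the coefficients, and
Section~V concludes. The proofs are collected in the Appendix.

\section{Preliminaries}
\subsection{Notations}
We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and
$[t]^+=\max\{t,0\}$. The variable $\xi$ is standard normal, with distribution
function $\Phi$. The vector $\bm N$ has law $Q_0=\mathcal N(\bm0,\bm I_n)$ and
is independent of the code, the message and the key. For $\bm t\in\F^n$, the
vector $(-1)^{\bm t}$ has entries $(-1)^{t_i}$. Implied constants, and the
meaning of ``large $n$'', depend only on $\epsilon,\sigma,\delta$, and in
Theorem~\ref{thm:main} also on $\mu$.

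\subsection{The Channel Model}
When Alice sends $\bm x\in\mathbb R^n$, the receiver Bob observes a sample from
$\mathcal N(\bm x,\bm I_n)$. The adversary Willie observes a sample from
$\mathcal N(\bm x,\sigma^2\bm I_n)$. Silence corresponds to $\bm x=\bm0$.

\subsection{Definition of Codes}
\begin{Definition}
An $(M,K,n,\epsilon,\sigma,\delta)$ code $\bm c$ has a codeword
$\bm x_{sw}\in\mathbb R^n$ for each of $K$ keys $s$ and $M$ messages $w$, and
a decoder $\phi$, such that
\[
\max_{s,w}\Pb\{\phi(\bm x_{sw}+\bm N,s)\ne w\}\le\epsilon,\qquad
\mathbb D\Big(\frac1{MK}\sum_{s,w}\mathcal N(\bm x_{sw},\sigma^2\bm I_n)
\,\Big\|\,\mathcal N(\bm0,\sigma^2\bm I_n)\Big)\le\delta .
\]
Here $\mathbb D$ is the KL divergence in bits. The supremum of $M$ over such
codes, with $K$ finite but unrestricted, is $M^*(n,\epsilon,\sigma,\delta)$.
\end{Definition}
The calculations are done in nats. We let $D(\bm c)$ be the above divergence in
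nats and put
\begin{equation}\label{eq:LR}
d=\delta\ln2,\qquad L=\sqrt{nd},\qquad
R_n=\sigma^2L+\sigma\sqrt{2L}\,\Phi^{-1}(\epsilon).
\end{equation}
Covertness then reads $D(\bm c)\le d$.

\subsection{Main Results and Outline of the Proof}
The first statement is \cite[Theorem~1]{Yu}, with the $o(n^{1/4})$ remainders
improved to $O(1)$.

\begin{Theorem}\label{thm:main}
Fix $\mu\in(1/2,1)$, $\epsilon\in(0,1/2)$ and $\sigma,\delta>0$, and set
\begin{align*}
A_\mu&=\mu\sigma^2\sqrt{\delta\log e},&
B_\mu&=\sigma\sqrt{2/\mu}\;\delta^{1/4}(\log e)^{3/4},\\
\bar A_\mu&=\frac{1-\mu^2\sigma^2}{\mu}\sqrt{\delta\log e},&
B&=B_\mu\Phi^{-1}(1-\epsilon).
\end{align*}
For all large $n$ there is an $(M_n,K_n,n,\epsilon,\sigma,\delta)$ code with
\begin{equation}\label{eq:mainM}
\log M_n=A_\mu\sqrt n+B_\mu n^{1/4}\Phi^{-1}(\epsilon)+O(1)
\end{equation}
and
\begin{equation}\label{eq:mainK}
\log K_n=\begin{cases}
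\bar A_\mu\sqrt n+Bn^{1/4}+O(1),&\sigma^2<\mu^{-2},\\
Bn^{1/4}+O(1),&\sigma^2=\mu^{-2},\\
0,&\sigma^2>\mu^{-2}.
\end{cases}
\end{equation}
In particular, $\log M^*(n,\epsilon,\sigma,\delta)$ is at least
\eqref{eq:mainM}. Conversely,
\begin{equation}\label{eq:mainC}
\log M^*(n,\epsilon,\sigma,\delta)\le
\frac{A_\mu}{\mu}\sqrt n+\sqrt\mu\,B_\mu n^{1/4}\Phi^{-1}(\epsilon)+O(\log n).
\end{equation}
\end{Theorem}

The first two terms of \eqref{eq:mainC} add up to $R_n\log e$. They can in fact
be achieved.

\begin{Theorem}\label{thm:match}
Fix $\epsilon\in(0,1)$ and $\sigma,\delta>0$. Then
$\ln M^*(n,\epsilon,\sigma,\delta)=R_n+O(\ln n)$. This expansion is attained by
codes with
\[
\ln K_n=[1-\sigma^2]^+L+O\big(n^{1/4}\sqrt{\ln n}\big),
\]
and with $K_n=1$ for all large $n$ if $\sigma>1$.
\end{Theorem}

\emph{Achievability:} Lemma~\ref{lem:rel} bounds the maximal error of the random
coset code, and Lemmas~\ref{lem:bpsk} and~\ref{lem:res} bound its mean
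divergence. Together they give Theorem~\ref{thm:ach}.

\emph{Converse:} Lemma~\ref{lem:energy} shows that many codewords have low
energy, and Lemma~\ref{lem:region} shows that their decoding regions are large.
Together they give Theorem~\ref{thm:conv}.

Theorems~\ref{thm:main} and~\ref{thm:match} follow from these two results by
substitution, as shown at the end of the Appendix.

\subsection{Related Distributions}\label{sec:dist}
The density of $\mathcal N(\bm x,\bm I_n)$ with respect to $Q_0$ is
$\Lambda_{\bm x}(\bm y)=\exp(\bm x\T\bm y-\|\bm x\|^2/2)$. Hence
\begin{equation}\label{eq:gauss}
\ln\Lambda_{\bm x}(\bm x+\bm N)\ \text{ has the law of }\
\tfrac12\|\bm x\|^2+\|\bm x\|\,\xi .
\end{equation}
We always divide Willie's observation by $\sigma$, which leaves divergences
unchanged. He then observes $\bm x/\sigma+\bm N$, and his law under silence is
$Q_0$.

For $\rho>0$, let $\bm U$ be uniform on $\{\pm\sqrt\rho\}^n$ and independent of
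$\bm N$, and let $\bm Z=\bm U+\bm N$. The density of $\bm Z$ with respect to
$Q_0$, and its divergence from $Q_0$ in nats, are
\begin{equation}\label{eq:bar}
\bar\Lambda(\bm z)=\E\Lambda_{\bm U}(\bm z)
=e^{-n\rho/2}\prod_{i=1}^n\cosh(\sqrt\rho\,z_i),\qquad
\bar D=\E\ln\bar\Lambda(\bm Z).
\end{equation}

\begin{Lemma}\label{lem:bpsk}
For $0<\rho\le1$ we have $\bar D=n\rho^2/4+O(n\rho^3)$, with an absolute
implied constant.
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

\section{Throughput Analysis}
\subsection{Random Coset Coding and Reliability Analysis}
Let $M=2^k$, identify the messages with $\F^k$, and put $\Psi=\sigma^2\rho$.
Draw a matrix $G\in\F^{n\times k}$ and vectors $\bm b_1,\dots,\bm b_K\in\F^n$,
all uniform and independent. The random code $\mathcal C$ has the codewords
\begin{equation}\label{eq:code}
\bm x_{sw}=\sqrt\Psi\,(-1)^{Gw+\bm b_s}.
\end{equation}
Each codeword has energy $n\Psi$ and is uniform on $\{\pm\sqrt\Psi\}^n$.

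The codewords are also \emph{pairwise independent}. For different keys, the
shifts are independent and uniform given $G$. For one key $s$ and $w\ne w'$,
the vector $Gw+\bm b_s$ is uniform and independent of $G$, while the difference
$G(w+w')$ is uniform and depends only on $G$.

Given $\bm y$ and $s$, Bob outputs $w$ if it is the only message with
$\ln\Lambda_{\bm x_{sw}}(\bm y)>\gamma$. If there is no such message or more
than one, he outputs a fixed message.

\begin{Lemma}\label{lem:rel}
For each $\gamma\in\mathbb R$ there is a function $\eta(G)\ge0$ such that every
realization of $\mathcal C$ has maximal error probability at most
\[
\Phi\Big(\frac{\gamma-n\Psi/2}{\sqrt{n\Psi}}\Big)+\eta(G),
\qquad\text{and}\qquad
\E\,\eta(G)\le M\exp\big(-\gamma+n\Psi^2/2\big).
\]
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

\begin{Remark}
The factor $\exp(n\Psi^2/2)$ is the cost of comparing with pure noise instead
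of the ensemble output law. It stays bounded at the covert power level
$\Psi=O(n^{-1/2})$.
\end{Remark}

\subsection{Resolvability Analysis}
Once there are enough codewords, the mean divergence of the code is at most
$\bar D$ plus a small term. Only pairwise independence is needed.

\begin{Lemma}\label{lem:res}
If $\ln(MK)\ge\big(\sqrt{n\rho/2}+\sqrt{\ln n}\big)^2$, then
\[
\E D(\mathcal C)\le\bar D+\frac{1+\sqrt{n\rho}}{n}.
\]
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

\subsection{Existence of the Code and Achievability Bound}
By Lemma~\ref{lem:bpsk}, the covertness budget is used up when $n\rho$ is about
$2L$. We take $n\rho=2L-\ln n$, which leaves enough room to meet both
constraints at once.

\begin{Theorem}\label{thm:ach}
Fix $\epsilon\in(0,1)$ and $\sigma,\delta>0$. There is an $n_0$ such that, for
all $n\ge n_0$, an $(M,K,n,\epsilon,\sigma,\delta)$ code exists whenever $M$ is
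a power of two, $K$ is a positive integer, and
\begin{equation}\label{eq:cond}
\ln M\le R_n-(3+\sigma^2)\ln n,\qquad
\ln(MK)\ge\big(\sqrt L+\sqrt{\ln n}\big)^2 .
\end{equation}
All codewords can be taken to have energy $\sigma^2(2L-\ln n)$.
\end{Theorem}
\noindent\emph{Proof:} See the Appendix.

\subsection{Converse Bound}
In this subsection the code is arbitrary.

\begin{Lemma}\label{lem:energy}
If $D(\bm c)\le d$, then at least $MK/r^2$ pairs $(s,w)$ satisfy
$\|\bm x_{sw}\|\le r$, where $r=\sqrt{\sigma^2(2L+4d)+1}$.
\end{Lemma}

\begin{Lemma}\label{lem:region}
Let $r>0$ and $\epsilon+1/n<1$, and suppose that
$\gamma'=r^2/2+r\,\Phi^{-1}(\epsilon+1/n)$ is nonnegative. If $\|\bm x\|\le r$
and $\Pb\{\bm x+\bm N\in\mathcal D\}\ge1-\epsilon$, then
$Q_0(\mathcal D)\ge e^{-\gamma'}/n$.
\end{Lemma}

\begin{Theorem}\label{thm:conv}
Fix $\epsilon\in(0,1)$ and $\sigma,\delta>0$. For large $n$, every
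$(M,K,n,\epsilon,\sigma,\delta)$ code satisfies
\[
\ln M\le R_n+\tfrac32\ln n+O(1),
\]
uniformly in $K$.
\end{Theorem}
\noindent\emph{Proofs:} See the Appendix.

\section{Numerical Comparison and Discussion}
Table~\ref{tab:num} lists the first-order coefficients in the two main
theorems. At $\sigma^2=1.05$, for example, Theorem~\ref{thm:main} with
$\mu=0.95$ uses a key of order $\sqrt n$, whereas Theorem~\ref{thm:match} sends
more bits with no key. The loss factor $\mu$ and the key threshold $\mu^{-2}$
are therefore features of the truncated ensemble and its analysis, and are not
limits of the channel.

\begin{table}[h]
\centering
\caption{Asymptotic coefficients of $\sqrt{n\delta\log e}$.}
\label{tab:num}
\begin{tabular}{@{}ccccc@{}}
\toprule
&\multicolumn{2}{c}{Theorem~\ref{thm:main}, $\mu=0.95$}
&\multicolumn{2}{c}{Theorem~\ref{thm:match}}\\
$\sigma^2$&$\log M_n$&$\log K_n$&$\log M_n$&$\log K_n$\\
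\midrule
0.50&0.4750&0.5776&0.50&0.50\\
1.00&0.9500&0.1026&1.00&0\\
1.05&0.9975&0.0551&1.05&0\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Cosets of one random linear code, sent with BPSK and decoded against pure
noise, give an elementary proof of the bounds in \cite{Yu} and achieve the
converse up to $O(\log n)$. The key sizes obtained here are sufficient; we do
not prove that they are necessary. The argument does not determine the
coefficient of $\log n$, and it does not provide an efficient decoder.

\appendix
\subsection{Proof of Lemma~\ref{lem:bpsk}}
\begin{proof}
We have $\ln\cosh v=v^2/2-v^4/12+O(v^6)$ uniformly on $\mathbb R$. This follows
from Taylor's theorem for $|v|\le1$, and from $0\le\ln\cosh v\le|v|$ for
$|v|>1$. Let $V=\rho+\sqrt\rho\,\xi$. Then $\E V^2=\rho+\rho^2$,
$\E V^4=3\rho^2+O(\rho^3)$ and $\E V^6=O(\rho^3)$. Since
$|\sqrt\rho\,Z_i|$ has the law of $|V|$, \eqref{eq:bar} gives
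\[
\frac{\bar D}{n}=\E\ln\cosh V-\frac\rho2
=\frac{\rho+\rho^2}{2}-\frac{\rho^2}{4}-\frac\rho2+O(\rho^3)
=\frac{\rho^2}{4}+O(\rho^3).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rel}}
\begin{proof}
Fix the code and suppose that $\bm x_{sw}$ is sent. An error requires either
that $w$ fails the threshold test or that some $w+v$ with $v\ne0$ passes it. By
\eqref{eq:gauss}, the first event has probability
$\Phi\big((\gamma-n\Psi/2)/\sqrt{n\Psi}\big)$.

For the second event, multiply the $i$th coordinate of every vector by the sign
of the $i$th coordinate of $\bm x_{sw}$. This preserves inner products and the
law of $\bm N$. It maps $\bm x_{s,w+v}$ to $\bm a_v=\sqrt\Psi\,(-1)^{Gv}$ for
every $v$. So the second event has probability
\[
\eta(G)=\Pb\big\{\exists\,v\ne0:\
\Lambda_{\bm a_v}(\bm a_0+\bm N)>e^\gamma\,\big|\,G\big\},
\]
which does not depend on $s$ or $w$. The Gaussian moment generating function
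gives $\E_{\bm N}\Lambda_{\bm a_v}(\bm a_0+\bm N)=\exp(\bm a_v\T\bm a_0)$. For
$v\ne0$, the product $\bm a_v\T\bm a_0$ is $\Psi$ times a sum of $n$ independent
uniform signs. The union bound and Markov's inequality now yield
\[
\E\,\eta(G)\le Me^{-\gamma}(\cosh\Psi)^n\le Me^{-\gamma}e^{n\Psi^2/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}
\begin{proof}
List the scaled codewords $\bm x_{sw}/\sigma$ as $\bm U_1,\dots,\bm U_J$, where
$J=MK$. By the definition of divergence,
\[
\E D(\mathcal C)=\frac1J\sum_{j=1}^J
\E\ln\Big(\frac1J\sum_{i=1}^J\Lambda_{\bm U_i}(\bm U_j+\bm N)\Big).
\]
Condition on $(\bm U_j,\bm N)$. By pairwise independence, each term with
$i\ne j$ has conditional mean $\bar\Lambda(\bm U_j+\bm N)$. Jensen's inequality
therefore gives, in the notation of Section~\ref{sec:dist},
\[
\E D(\mathcal C)\le
\E\ln\big(\bar\Lambda(\bm Z)+\Lambda_{\bm U}(\bm Z)/J\big).
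\]
For $p,q>0$ we have $p+q\le(p+1/n)\max\{1,nq\}$, and so
$\ln(p+q)\le\ln p+1/(np)+[\ln(nq)]^+$. Consequently,
\[
\E D(\mathcal C)\le\bar D+\frac1n\,\E\frac1{\bar\Lambda(\bm Z)}
+\E\big[\ln\Lambda_{\bm U}(\bm Z)-\ln(J/n)\big]^+ .
\]
The middle term equals $1/n$, because $\bm Z$ has the positive density
$\bar\Lambda$ with respect to $Q_0$. With $t=\sqrt{2\ln n}$, the hypothesis says
that $\ln(J/n)\ge n\rho/2+t\sqrt{n\rho}$. By \eqref{eq:gauss}, the last term is
then at most
\[
\sqrt{n\rho}\;\E[\xi-t]^+\le\sqrt{n\rho}\;\E\big[\xi\,\mathbf 1\{\xi>t\}\big]
=\sqrt{n\rho}\;\frac{e^{-t^2/2}}{\sqrt{2\pi}}\le\frac{\sqrt{n\rho}}{n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}}
\begin{proof}
Use the code \eqref{eq:code} with
\[
n\rho=2L-\ln n,\qquad
\gamma=n\Psi/2+\sqrt{n\Psi}\,\Phi^{-1}(\epsilon-1/n).
\]
For large $n$ we have $0<\rho\le1$ and $1/n<\epsilon$. All estimates below are
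uniform over the pairs $(M,K)$ that satisfy \eqref{eq:cond}.

Since $n\rho\le2L$, the second condition in \eqref{eq:cond} allows us to apply
Lemma~\ref{lem:res}. With Lemma~\ref{lem:bpsk}, it gives for large $n$
\[
\E D(\mathcal C)\le\frac{(2L-\ln n)^2}{4n}+O(n^{-1/2})
=d-\sqrt{d/n}\,\ln n+O(n^{-1/2})\le d\,(1-1/n).
\]
Next, $n\Psi=\sigma^2(2L-\ln n)$ and
$\Phi^{-1}(\epsilon-1/n)=\Phi^{-1}(\epsilon)+O(1/n)$. Hence
$\gamma=R_n-\frac{\sigma^2}{2}\ln n+o(1)$ and $n\Psi^2=O(1)$.
Lemma~\ref{lem:rel} and the first condition in \eqref{eq:cond} then give
$\E\,\eta(G)=O(n^{-3})$. For large $n$, it follows that
\[
\E\big[D(\mathcal C)/d+n\,\eta(G)\big]\le1-1/n+O(n^{-2})<1 .
\]
Both summands are nonnegative, so some realization has $D(\bm c)<d$ and
$\eta(G)<1/n$. By Lemma~\ref{lem:rel}, its maximal error probability is at most
$(\epsilon-1/n)+1/n=\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}
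\begin{proof}
Write the average codeword energy as $n\sigma^2p$. Let $Q$ be the law of
Willie's scaled observation, so that
$\int\|\bm z\|^2\,\mathrm dQ=n(1+p)$, and let
$Q_p=\mathcal N(\bm0,(1+p)\bm I_n)$. Since $\mathbb D(Q\|Q_p)\ge0$,
\[
d\ge D(\bm c)\ge\int\ln\frac{\mathrm dQ_p}{\mathrm dQ_0}\,\mathrm dQ
=\frac n2\big(p-\ln(1+p)\big)
=\frac n2\int_0^p\frac{u\,\mathrm du}{1+u}\ge\frac{np^2}{4(1+p)} .
\]
With $\beta=4d/n$, this says $p(p-\beta)\le\beta$, which forces
$p\le\sqrt\beta+\beta$. The average energy is thus at most
$\sigma^2(2L+4d)=r^2-1$. By Markov's inequality, the fraction of pairs $(s,w)$
with energy above $r^2$ is at most $1-1/r^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:region}}
\begin{proof}
Let $q=\Phi^{-1}(\epsilon+1/n)$. The convex function $u\mapsto u^2/2+uq$ equals
$0$ at $u=0$ and $\gamma'\ge0$ at $u=r$. It is therefore at most $\gamma'$ at
$u=\|\bm x\|$. By \eqref{eq:gauss},
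\[
\Pb\{\ln\Lambda_{\bm x}(\bm x+\bm N)\le\gamma'\}\ge\Pb\{\xi\le q\}
=\epsilon+1/n .
\]
So $\bm x+\bm N$ lies in
$\mathcal D'=\mathcal D\cap\{\Lambda_{\bm x}\le e^{\gamma'}\}$ with probability
at least $1/n$, and
\[
\frac1n\le\int_{\mathcal D'}\Lambda_{\bm x}\,\mathrm dQ_0
\le e^{\gamma'}Q_0(\mathcal D).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
Take $r$ from Lemma~\ref{lem:energy}. Since $r^2=2\sigma^2L+O(1)$, the number
$\gamma'$ in Lemma~\ref{lem:region} equals $R_n+O(1)$ and is positive for large
$n$. For each key $s$, the regions
$\mathcal D_{sw}=\{\bm y:\phi(\bm y,s)=w\}$ partition $\mathbb R^n$. The two
lemmas give
\[
K=\sum_{s,w}Q_0(\mathcal D_{sw})\ge\frac{MK}{r^2}\cdot\frac{e^{-\gamma'}}{n}.
\]
Hence $\ln M\le\gamma'+\ln(nr^2)=R_n+\frac32\ln n+O(1)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:match}}
\begin{proof}
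From \eqref{eq:LR}, we have $L\log e=\sqrt{n\delta\log e}$ and
$\sigma\sqrt{2L}\log e=\sqrt\mu\,B_\mu n^{1/4}$. Theorem~\ref{thm:conv} thus
gives \eqref{eq:mainC} and the upper bound in Theorem~\ref{thm:match}.

For the codes in Theorem~\ref{thm:main}, put
\[
m_n=A_\mu\sqrt n+B_\mu n^{1/4}\Phi^{-1}(\epsilon),\qquad
\kappa_n=\bar A_\mu\sqrt n+Bn^{1/4},
\]
and choose $\log M_n=\lceil m_n\rceil$ and
$\log K_n=\lceil[\kappa_n]^+\rceil$. Then \eqref{eq:mainM} holds. So does
\eqref{eq:mainK}, because $B>0$ and $\bar A_\mu$ has the sign of
$\mu^{-2}-\sigma^2$. Since $B=-B_\mu\Phi^{-1}(\epsilon)$, we have
$m_n+\kappa_n=(L/\mu)\log e$. Therefore
\[
\ln M_n=\mu\sigma^2L+O(n^{1/4}),\qquad \ln(M_nK_n)\ge L/\mu .
\]
As $\mu<1$, both conditions in \eqref{eq:cond} hold for large $n$, and
Theorem~\ref{thm:ach} supplies the code.

For the codes in Theorem~\ref{thm:match}, let $M_n$ be the largest power of two
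allowed by the first condition in \eqref{eq:cond}. Let $K_n$ be the smallest
positive integer allowed by the second. Then $\ln M_n=R_n+O(\ln n)$, and
\[
K_n=\Big\lceil\exp\Big((1-\sigma^2)L+O\big(n^{1/4}\sqrt{\ln n}\big)\Big)
\Big\rceil .
\]
This is the stated key size, and it equals $1$ for large $n$ if $\sigma>1$.
Theorem~\ref{thm:ach} again supplies the code.
\end{proof}

\end{document}
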